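# The Price of Heavy Tails in Interactive Learning Is Governed by Statistical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for bandits and other adaptive experiments are usually proved under Gaussian noise, and then derived again, one function class at a time, for noise with only a few moments. We ask what this transfer costs for an arbitrary class. Since the design is adaptive, one might expect the answer to involve a sequential complexity measure, such as the Littlestone or eluder dimension. We show that the dimensions of classical statistical learning suffice. In particular, we give:

- a meta-algorithm that simulates *any* Gaussian-noise learner under finite-variance noise, using $\widetilde O(d^2)$ times as many samples for a class of pseudo-dimension $d$. It accesses the class only through offline regression.
- a lower bound showing that a factor $\widetilde\Omega(d)$ can be necessary.
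- the worst-case price for finite classes under a $p$-th moment bound. It is $\widetilde\Theta((\log|\mathcal F|)^{1/(p-1)})$ for every $p\ge2$.

As a consequence, finite variance is essentially free for a concept class if and only if its VC dimension is finite.

## 1 Introduction

Adaptive experiments in advertising, finance and networking often have heavy-tailed outcomes. For finite-armed bandits, Bubeck et al. (2013) showed that finite variance is enough to recover the Gaussian regret rates. Heavy-tailed algorithms have since been developed for linear rewards (Shao et al., 2018; Tajdini et al., 2025), Lipschitz rewards (Lu et al., 2019), and classes of bounded eluder dimension (Ye et al., 2025). Each rebuilds a particular algorithm around a robust estimator.

Much less is known for general classes. Hanneke and Wang (2025) proved that Gaussian and finite-variance noise make the same classes learnable. Their upper and lower bounds are exponentially far apart, so they do not compare rates. This leaves two questions.

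1. *Fundamental limits.* Which property of a class controls the number of additional samples that heavy tails require?
2. *Generic transfer.* Can an arbitrary algorithm be made robust without knowing why it works?

### 1.1 Framework

Let $\mathcal X$ be a countable set of arms, and let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be a known class. An *environment* assigns to each arm $x$ an unknown reward distribution with mean $f(x)$, where $f\in\mathcal F$. The learner pulls arms adaptively, and each pull returns an independent reward $r$.

- In a *Gaussian environment*, $r\sim\mathcal N(f(x),1)$.
- In a *$p$-moment environment*, with $p\ge2$, we assume only that $\mathbb E|r-f(x)|^p\le1$.

A *task* is a loss in $[0,1]$ that depends on $f$ and the learner's output. Examples are best-arm identification, testing and active estimation. We also consider the regret $\mathbb E\sum_{t\le T}(\sup f-f(x_t))$. Its minimax values in the two settings are $R_{\rm G}(T)$ and $R_p(T)$.

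### 1.2 The Obstacle: Adaptivity

A natural reduction answers the learner's $t$-th query with a draw from $\mathcal N(\mu_t,1)$, where $\mu_t$ estimates $f(x_t)$ from real pulls. The simulated run is close to a Gaussian run if $\sum_t(\mu_t-f(x_t))^2$ is small.

Controlling this sum is an *online* estimation problem, because $\mu_t$ is chosen before the later arms are known. Online estimation can fail even for thresholds on the line. Our approach uses a freedom that online estimators lack: a simulator can rewind the learner.

### 1.3 Contributions

- **A transfer theorem.** Under finite variance, any learner can be simulated with overhead $\widetilde O(d^2)$ (Theorem 3.2). This covers halfspaces and threshold networks, whose sequential dimensions are infinite.
- **A characterization.** For concept classes, the overhead is subpolynomial exactly when the VC dimension is finite (Theorem 3.4).
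- **Sharp rates for finite classes.** The worst-case overhead is $(\log|\mathcal F|)^{1/(p-1)}$, up to logarithmic factors in the sample size (Theorems 3.1 and 3.5). For $p>2$, this is less than the factor $\log|\mathcal F|$ paid for estimating $f$.

### 1.4 Organization

Section 2 fixes notation, and Section 3 presents the results. Sections 4 and 5 discuss related work and remaining questions. All proofs are in the appendix.

## 2 Preliminaries

**Entropy.** Let $\mathrm{ent}(\mathcal F,N)$ be the least $h$ with the following property: for any $N$ arms, some subset of $\mathcal F$ of size at most $e^h$ approximates every member of $\mathcal F$ to within $1/N$ on each of these arms. If $\mathcal F$ has pseudo-dimension at most $d$, with $d\ge1$, then $\mathrm{ent}(\mathcal F,N)=O(d\log 2N)$ (Anthony and Bartlett, 1999, Theorem 12.2).

**Notation.** For a list of arms $\mathbf x$, let $\|g\|_{\mathbf x}^2=\sum_i g(x_i)^2$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\gamma(y;\mu)=\prod_t\varphi(y_t-\mu_t)$. The symbols $c,C$ denote positive absolute constants, and $C_p$ depends only on $p$. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides logarithmic factors in the sample size and $d$.

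## 3 A Theory of Transfer from Gaussian to Heavy-Tailed Noise

### 3.1 Lower Bound: Heavy Tails Have a Price

**Theorem 3.1 (Main lower bound).** *Let $p\ge2$, $n\ge C$ and $C\log^3n\le L\le\sqrt n$. There exist a class with $\log|\mathcal F|\le L$ and an integer $T\ge c\,nL^{1/(p-1)}/\log^2n$ such that:*

1. *Under Gaussian noise, $n$ pulls find an optimal arm with probability at least $1-1/n$. Moreover, $R_{\rm G}(t)\le C\sqrt{t\log n}$ for all $t\le T$.*
2. *For every learner making $T$ pulls, there is a $p$-moment environment in which it pulls or outputs an optimal arm with probability at most $1/n$. Moreover, $R_p(T)\ge c\sqrt{TL^{1/(p-1)}/\log n}$.*

The pseudo-dimension is at most $\log_2|\mathcal F|$, so finite variance can cost a factor $\widetilde\Omega(d)$.

The hard task is to produce a sign vector that is weakly correlated with a hidden codeword. Gaussian noise gives a little information about every coordinate, which suits this task. Heavy-tailed noise can concentrate the information on a few coordinates, which does not.

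### 3.2 Lazy Auditing: A Meta-Algorithm

Fix an $n$-round learner and draw its internal randomness once. A *block* $(u,\ell)$ consists of a history $u$ of responses and the next $\ell$ rounds. Responses $y\in\mathbb R^\ell$ for the block determine arms $x_1,\dots,x_\ell$, where $x_t$ depends only on $u$ and $y_{<t}$.

For integers $N$ and $D$, set
$$\lambda=\lceil\log_2N\rceil,\qquad\rho=\frac1{400D\lambda^2},\qquad\kappa=\frac{\rho}{600\lambda}.$$

We use two non-adaptive estimators, given in Lemma A.1. The routine $\mathsf{Mean}(x,\alpha)$ estimates $f(x)$ to within $\alpha$. The routine $\mathsf{Fit}(\mathbf x,\alpha)$ returns $g\in\mathcal F$ with $\|g-f\|_{\mathbf x}\le\alpha$.

**Algorithm 1 (Lazy Auditing).** Give the learner the responses $\mathsf{Sample}(\varnothing,n)$, defined as follows.

> $\mathsf{Sample}(u,1)$: Let $\mu=\mathsf{Mean}(x_1,\kappa)$. Return $y\sim\mathcal N(\mu,1)$, with *forecast* $\mu$.
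>
> $\mathsf{Propose}(u,\ell)$: Draw $y'$ from $\mathsf{Sample}(u,\lceil\ell/2\rceil)$, then $y''$ from $\mathsf{Sample}(uy',\lfloor\ell/2\rfloor)$. Return $y'y''$.
>
> $\mathsf{Sample}(u,\ell)$ for $\ell\ge2$: Repeat the following trial until it returns.
> 1. Draw $y$ from $\mathsf{Propose}(u,\ell)$.
> 2. With probability $1-\rho$, return $y$ and leave its forecast uncomputed.
> 3. Otherwise, *audit*. Let $\mu=\mathsf{Predict}(u,y)$. Let $\tilde\mu$ concatenate the forecasts of the two halves, running $\mathsf{Predict}$ on any half whose forecast is uncomputed. Put $W=\gamma(y;\mu)/\gamma(y;\tilde\mu)$. With probability $\frac12+(\frac1\rho-\frac12)(W-1)$, clipped to $[0,1]$, return $y$ with forecast $\mu$.
>
> $\mathsf{Predict}(u,y)$: There are candidates $g_1,\dots,g_{3\lambda}$, each computed when first needed. To compute $g_r$, run $\mathsf{Propose}(u,\ell)$ independently $2^r$ times, and apply $\mathsf{Fit}(\cdot,\kappa\sqrt D)$ to the resulting $2^r\ell$ arms. Start with $r=1$. For $t=1,\dots,\ell$:
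> 1. Let $\hat f_t=\mathsf{Fit}(x_{1:t},\kappa)$, reusing the pulls made for $\hat f_{t-1}$.
> 2. While $r\le3\lambda$ and $\|g_r-\hat f_t\|_{x_{1:t}}>3\kappa$, discard $g_r$ and increase $r$.
> 3. Set $\mu_t=g_r(x_t)$ if $r\le3\lambda$, and $\mu_t=\mathsf{Mean}(x_t,\kappa/\sqrt N)$ otherwise.

Let $Q_f$ be the law of the learner's transcript in the Gaussian environment with mean $f$. Let $m=\Theta(D^2\log^7N)$ be the number of pulls made by $\mathsf{Mean}(\cdot,\kappa)$.

**Theorem 3.2 (Main upper bound).** *Suppose that $N\ge\max\{n,C\}$ and $\max\{\mathrm{ent}(\mathcal F,N^5),20\lambda\}\le D\le N$. In every $2$-moment environment with mean $f\in\mathcal F$, Algorithm 1 has the following properties.*

1. *For every set $E$ of transcripts, $\mathbb P(E)\le(1+1/D)\,Q_f(E)+N^{-5}$.*
2. *For every $\mathrm{cost}:\mathcal X\to[0,1]$,*
$$\mathbb E\sum_{\text{real pulls}}\mathrm{cost}(x)\le Cm\Big(1+\mathbb E_{Q_f}\sum_{t=1}^n\mathrm{cost}(x_t)\Big).$$

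The expected number of pulls is therefore $O(nm)$. The algorithm depends on neither the task nor the cost function.

**Corollary 3.3.** *If $\mathcal F$ has pseudo-dimension at most $d$, then for some $m=O(d^2\log^9(2dT))$,*
$$R_{\rm G}(T)\le R_2(T)\le Cm\big(R_{\rm G}(\lceil T/m\rceil)+1\big).$$

In particular, the two minimax regrets have the same growth exponent in $T$.

#### 3.2.1 Theorem 3.2: Proof Sketch

The routine $\mathsf{Predict}$ has total error $\widetilde O(\kappa)$ on a block of *any* length. Joining two halves adds their errors, and rejection sampling removes the increase.

Prediction is expensive, since it learns from $\widetilde O(D)$ independent runs of the block on average. However, the likelihood ratio $W$ is so close to one that most proposals can be accepted without computing it. Audits therefore increase the cost by only a factor $1+O(1/\lambda)$ at each of the $\lambda$ levels of the recursion.

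### 3.3 When Are Heavy Tails Free?

For a concept class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, let $\mathcal F_{\mathcal H}=\{\varepsilon h:h\in\mathcal H,\ \varepsilon\in[0,1]\}$. Call $\mathcal H$ *tail-insensitive* if there is a function $a(n)=n^{o(1)}$ such that the following holds for every finite pool of available arms and every task on $\mathcal F_{\mathcal H}$: if $n$ pulls achieve expected loss at most $1/10$ in all Gaussian environments, then $n\,a(n)$ pulls achieve expected loss at most $1/3$ in all $2$-moment environments.

**Theorem 3.4 (Characterization).** *A class $\mathcal H$ is tail-insensitive if and only if its VC dimension is finite. In that case, one can take $a(n)=O(\log^92n)$.*

### 3.4 Tighter Guarantees for Finite Classes

For finite classes, a reduction that knows the task matches Theorem 3.1.

**Theorem 3.5.** *Let $p\ge2$, $N\ge\max\{n,2\}$, and*
$$m=\big\lceil C_p\big(\log(N|\mathcal F|)\log N\big)^{1/(p-1)}\big\rceil.$$
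*Suppose that an $n$-round learner has expected loss $e(f)$ in the Gaussian environment with mean $f$. Then some learner makes at most $Cnm\log N$ pulls and has expected loss at most $24e(f)+48/N$ in every $p$-moment environment with mean $f$. Moreover, with $N=T\ge2$,*
$$R_p(T)\le Cm\big(R_{\rm G}(\lceil T/m\rceil)+1\big).$$

This reduction clips averages of $m$ rewards, which introduces an unknown bias. Only $|\mathcal F|$ linear functionals of the bias can harm the learner. We keep all of them small by betting on the clipped-off parts.

### 3.5 When Are the Upper and Lower Bounds Tight?

In terms of $\log|\mathcal F|$, Theorems 3.1 and 3.5 agree up to logarithmic factors, for both sample size and regret, throughout the range of Theorem 3.1. In terms of pseudo-dimension, we show only that the worst-case overhead for $p=2$ lies between $\widetilde\Omega(d)$ and $\widetilde O(d^2)$.

## 4 Additional Related Work

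**General interactive learning.** Foster et al. (2021) bound minimax regret through the Decision-Estimation Coefficient, up to an estimation term. Like their lower bound, Lemma A.3 compares two runs of one algorithm through the divergence accumulated along its trajectory. Foster et al. (2024) study conversions from offline to online estimation and prove computational barriers in a setting without rewinding. Brukhim et al. (2025) study how query complexity depends on the variance of Gaussian noise.

**Sampling.** Correcting an approximate sampler by rejection or backtracking goes back to Jerrum et al. (1986) and Sinclair and Jerrum (1989). Anari et al. (2025) apply rejection recursively to blocks in order to sample in parallel. Accepting without evaluating the density is the squeeze method (Marsaglia, 1977). Lemma A.4 uses the standard Poisson construction for Bernoulli factories (see Dughmi et al., 2017).

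**Other techniques.** The routine $\mathsf{Fit}$ is a median-of-means tournament in the style of Lugosi and Mendelson (2020). The weights in Theorem 3.5 combine second-order multiplicative updates (Cesa-Bianchi et al., 2007), the truncation of Catoni (2012), and defensive forecasting (Vovk et al., 2005). The weak-correlation task in Theorem 3.1 comes from query complexity (Gavinsky et al., 2019; Ben-David and Blais, 2020).

## 5 Discussion

Offline estimation is enough to carry any interactive guarantee from Gaussian to finite-variance noise. Two questions remain.

- *The exponent.* Can $d^2$ be reduced to $d$, and to $d^{1/(p-1)}$ under higher moments?
- *Adaptive noise.* Theorem 3.2 uses the fact that each arm has a fixed reward distribution. Does it extend to martingale noise?

## Appendix A: Technical Tools

In A.1, the parameters are those of Theorem 3.2. Since $N$ is large, $\kappa\ge N^{-2}$.

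### A.1 Offline Estimation

**Lemma A.1.** *Suppose that all rewards have variance at most one, and let $0<\alpha\le1$.*

1. *$\mathsf{Mean}(x,\alpha)$ uses $\Theta(\lambda/\alpha^2)$ pulls and fails with probability at most $N^{-20}$.*
2. *If $\alpha\ge N^{-2}$ and $\mathbf x$ has $k\le8N^4$ entries, then $\mathsf{Fit}(\mathbf x,\alpha)$ uses $O(D/\alpha^2)$ pulls per entry and fails with probability at most $e^{-D}$.*

**Proof.** For $\mathsf{Mean}$, take the median of $160\lambda+1$ averages of $\lceil4/\alpha^2\rceil$ pulls. The claim follows from the Chebyshev and Hoeffding inequalities.

For $\mathsf{Fit}$, form $16D+1$ independent vectors $Y^j\in\mathbb R^k$, each coordinate averaging $\lceil25/\alpha^2\rceil$ separate pulls. Take a cover $\mathcal V\subseteq\mathcal F$ on $\mathbf x$ at scale $N^{-5}$, consisting of at most $e^D$ distinct vectors. Some $\bar f\in\mathcal V$ has $\|\bar f-f\|_{\mathbf x}\le\sqrt kN^{-5}\le\alpha/15$. Return $g\in\mathcal V$ minimizing
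$$\mathrm{score}(g)=\max_{g'\in\mathcal V\setminus\{g\}}\Big|\operatorname{med}_j\Big\langle Y^j-g,\frac{g'-g}{\|g'-g\|_{\mathbf x}}\Big\rangle\Big|.$$

For a fixed unit vector $w$, the same two inequalities give $|\operatorname{med}_j\langle Y^j-f,w\rangle|\le2\alpha/5$ except with probability $e^{-2D}$. By a union bound, $\mathrm{score}(\bar f)\le7\alpha/15$ except with probability $e^{-D}$. Comparing $g$ and $\bar f$ along the direction joining them gives $\|g-\bar f\|_{\mathbf x}\le\mathrm{score}(g)+\mathrm{score}(\bar f)\le14\alpha/15$. ∎

**Lemma A.2.** *Let $\mathbf x^1,\dots,\mathbf x^M$ be i.i.d. lists of $\ell\le N$ arms, with $2M\ell\le N^5$. Suppose that a random $g\in\mathcal F$ satisfies $\sum_i\|g-f\|_{\mathbf x^i}^2\le D\kappa^2$ with probability at least $1-e^{-D}$. Then for a fresh list $\mathbf x$ with the same law,*
$$\mathbb P(\|g-f\|_{\mathbf x}>2\kappa)\le17D/M+2e^{-D}.$$

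**Proof.** Draw a second sample of $M$ lists and pair it with the first. Condition on the unordered pairs, and fix a cover of size at most $e^D$ on all their arms. Every member of $\mathcal F$ has a cover element within $\sqrt\ell N^{-5}\le\kappa/2$ of it on every list. Call a list *bad* for a cover element $\bar g$ if $\|\bar g-f\|>3\kappa/2$ on it.

Suppose that $g$ satisfies the stated bound and has error above $2\kappa$ on more than $17D$ lists of the second sample. Its cover element then has at most $D$ bad lists in the first sample and more than $17D$ in the second. So $K>16D$ pairs contain exactly one bad list, and in at most $K/4$ of them the bad list comes first.

The orders within pairs are independent and uniform. For each cover element, this event therefore has probability at most $e^{-K/8}\le e^{-2D}$. Take a union bound, and then the expected fraction of lists in the second sample with error above $2\kappa$. ∎

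### A.2 Change of Measure

Fix a block. Under $\mathsf R$, let $y$ have its Gaussian-environment law, and let $\omega$ be an independent seed. Let each $\mu_t$ be a function of $(y_{<t},\omega)$. Let $\mathsf P_\mu$ be the law under which $\omega$ is drawn first and then $y_t\sim\mathcal N(\mu_t,1)$ in sequence. Its density relative to $\mathsf R$ is $Z_\mu=\gamma(y;\mu)/\gamma(y;f(\mathbf x))$. Put $\Delta_t=\mu_t-f(x_t)$.

**Lemma A.3.** *Suppose that $s\le1$ and $\mathsf R(\sum_t\Delta_t^2>s^2)\le\eta$. Then for all $a>0$ and all events $E$,*
$$\mathsf R\big(|\log Z_\mu|>sa+s^2/2\big)\le\eta+2e^{-a^2/2},\qquad\mathsf P_\mu(E)\le2\big(\sqrt\eta+\sqrt{\mathsf R(E)}\big).$$

**Proof.** Let $B=\{\sum_t\Delta_t^2>s^2\}$. Define $\mu^\circ$ by replacing $\mu_t$ with $f(x_t)$ from the first round in which the running sum exceeds $s^2$. This rule is predictable, and its errors satisfy $\sum_t(\Delta^\circ_t)^2\le s^2$.

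Under $\mathsf R$, the sum $\sum_t\Delta_t^\circ(y_t-f(x_t))$ is therefore $s^2$-sub-Gaussian. This gives the first claim, since $\mu=\mu^\circ$ outside $B$.

We also have $\mathbb E_{\mathsf R}Z_{\mu^\circ}^2\le e^{s^2}$. The laws $\mathsf P_\mu$ and $\mathsf P_{\mu^\circ}$ agree outside $B$, so they give $B$ the same mass. Hence $\mathsf P_\mu(E)\le\mathsf P_{\mu^\circ}(B)+\mathsf P_{\mu^\circ}(E)$, and Cauchy–Schwarz finishes the proof. ∎

### A.3 Coins and Clipping

A *coin* for arm $x$ is a random sign with mean $f(x)/4$.

**Lemma A.4.** *An exact $\mathcal N(f(x),1)$ variable can be generated from a random number $K\ge1$ of coins, where $\mathbb Ee^{cK}\le C$.*

**Proof.** Let $a=1/2+f(x)/8$ be the probability of $+1$. Propose $y$ with density proportional to $\varphi(y)e^{y_+}$. The normalizing constant is less than $2$. Accept if all of the following hold:

- $\mathrm{Poisson}(y_+)$ coins are all $+1$;
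- $\mathrm{Poisson}(y_-)$ coins are all $-1$;
- none of $\mathrm{Poisson}(1/2)$ pairs of coins is $(+1,+1)$.

The acceptance probability is $e^{ya-y_+-a^2/2}$. So a trial succeeds with probability above $1/2$, and its output is then $\mathcal N(a,1)$.

The number $K_1$ of coins in a trial has a fixed law with all exponential moments finite. For small $c$, we have $\mathbb E[e^{cK_1};\text{reject}]\le\mathbb Ee^{cK_1}-1/2\le3/4$. Summing a geometric series bounds the exponential moment of the total. Finally, average $64$ outputs to get $\bar y$, return $8(\bar y-1/2)$, and flip one unused coin. ∎

**Lemma A.5.** *Let $X$ average $m$ pulls of an arm in a $p$-moment environment, and let $Z=X-\mathrm{clip}_{[-2,2]}(X)$. Then $\mathbb E|Z|$ and $\mathbb EZ^2$ are at most $C_pm^{1-p}$.*

**Proof.** With $\xi=X-f(x)$, we have $|Z|\le(|\xi|-1)_+$. For $p=2$, both moments are at most $\mathbb E\xi^2\le1/m$.

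For $p>2$, the Fuk–Nagaev inequality (Nagaev, 1979) states that $\mathbb P(|\xi|>u)\le C_pm^{1-p}u^{-p}+2e^{-mu^2/C_p}$. For $u\ge1$, the second term is at most a $p$-dependent multiple of the first. Integrate over $u\ge1$. ∎

## Appendix B: Proofs from Section 3

### B.1 Proof of Theorem 3.1

**Construction.** Let $q=p/(p-1)$, and set
$$k=\lceil2\log_2n\rceil,\quad\tau=8\sqrt{kn},\quad\varepsilon=\frac{5\tau}n,\quad J=\Big\lfloor\frac L{2\log2n}\Big\rfloor,\quad\beta=\frac J{11\sqrt n},\quad w=\Big(\frac{2\varepsilon}\beta\Big)^q.$$
The hypotheses give $J\ge k\log_2n$ and $2\varepsilon\le\beta\le1$. Let
$$T=\Big\lfloor\frac{\sqrt n}{w\beta}\Big\rfloor=\Big\lfloor\frac{n(J/11)^{q-1}}{(80\sqrt k)^q}\Big\rfloor.$$
Then $c\,nL^{1/(p-1)}/\log^2n\le T\le n^{3/2}$.

Draw a uniformly random polynomial with $J+2k$ coefficients over a binary field of size in $[n,2n)$. Evaluate it at $n$ points and keep one bit of each value. This gives a $(J+2k)$-wise independent vector $\theta\in\{\pm1\}^n$ of uniform signs, with support size at most $(2n)^{2J}\le e^L$.

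The arms are the *coordinates* $i\in[n]$ and the *targets* $z\in\{\pm1\}^n$. For $\theta$ in the support, define
$$f_\theta(i)=\varepsilon\theta_i,\qquad f_\theta(z)=2\varepsilon\,\mathbb 1\{\langle z,\theta\rangle\ge\tau\}.$$

**Gaussian noise.** Pull each coordinate once, and let $z$ be the vector of signs of the rewards. Then $\mathbb E\langle z,\theta\rangle=n(2\Phi(\varepsilon)-1)\ge3\tau$. By Hoeffding's inequality, $z$ is optimal except with probability $e^{-128k}$. Playing $z$ afterwards gives regret at most $3\varepsilon\min\{t,n\}+1\le C\sqrt{t\log n}$ for $t\le T$.

**Heavy-tailed noise.** Targets are noiseless. Coordinate $i$ returns $w^{-1/p}s/2$, where $s=\pm1$ with probability $w(1\pm\beta\theta_i)/2$, and $s=0$ otherwise. The mean is $\varepsilon\theta_i$. The raw $p$-th absolute moment is $2^{-p}$, so the central one is at most $1$.

Fix the learner's randomness, and answer all its target pulls with $0$. This changes nothing before the first optimal pull. We may assume that it makes exactly $T$ coordinate pulls $i_1,\dots,i_T$, with outcomes $s_1,\dots,s_T$. It names at most $T+1$ targets, each a function of these outcomes. For one such target $z$, define
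$$G(\theta)=\mathbb E_\theta\big(\langle z,\theta\rangle/\tau\big)^{2k}.$$

*Step 1: uniform $\theta$.* An outcome can be generated by revealing $\theta_i$ with probability $w\beta$, returning a uniform sign with probability $w(1-\beta)$, and returning $0$ otherwise. The number $K$ of reveals is binomial with mean at most $\sqrt n$. The inequality $\mathbb EK^j\le\mathbb EK\cdot\mathbb E(K+1)^{j-1}$ and induction give $\|K\|_{L^{2k}}\le\sqrt n+2k$.

The unrevealed coordinates remain independent and uniform. By Khintchine's inequality,
$$\|\langle z,\theta\rangle\|_{L^{2k}}\le\sqrt n+2k+\sqrt{2kn}\le\tau/2.$$
So $G$ has mean at most $4^{-k}$ over the whole cube.

*Step 2: limited independence.* Let $\mathbb E_0$ refer to i.i.d. outcomes that equal $\pm1$ with probability $w/2$ each. The likelihood ratio of $\theta$ is $\prod_t(1+u_t)$, where $u_t=\beta s_t\theta_{i_t}$. Under $\mathbb E_0$, the $u_t$ are i.i.d., with mean zero and variance $w\beta^2$.

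Expand the product and drop all terms with more than $J$ factors. Since $Tw\beta^2\le J/11$, the dropped part has second moment
$$\sum_{j>J}\binom Tj(w\beta^2)^j\le\sum_{j>J}(e/11)^j\le4^{-J}.$$
Using the truncated ratio in the definition of $G$ gives a polynomial in $\theta$ of degree at most $J+2k$. It differs from $G$ everywhere by at most $(n/\tau)^{2k}2^{-J}\le4^{-k}$. This polynomial has the same mean under our distribution as over the cube. Thus $\mathbb EG(\theta)\le3\cdot4^{-k}$.

By Markov's inequality and a union bound, the learner names an optimal target with probability at most $3(T+1)4^{-k}\le1/n$ on average over $\theta$, and hence for some $\theta$. Every other arm has gap at least $\varepsilon$, so $R_p(T)\ge\varepsilon T/2$. The lower bound on $T/n$ gives the stated form. ∎

### B.2 Proof of Theorem 3.2

We condition on the learner's randomness. For a block, let $Q$ be the Gaussian-environment law of its responses. Its *height* is $\lceil\log_2\ell\rceil\le\lambda$.

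**Seeds.** Represent all randomness in a call to $\mathsf{Predict}$, or to $\mathsf{Mean}$ when $\ell=1$, by a sequence $\omega$ of independent uniform variables. This includes the rewards, which are generated by quantile transforms. The forecast $\mu_t$ is then a function of $(u,y_{<t},\omega)$, and the law of $\omega$ is fixed.

Each seed is evaluated at most once. We may therefore suppose that every trial draws its seed, whether or not it is audited, and that $\mathsf{Sample}$ returns $(y,\omega)$.

**Step 1: forecasts are accurate.** Fix $y$. Except with probability $2N^{-19}$, all estimates $\hat f_t$ and all of the forecast's own calls to $\mathsf{Mean}$ succeed. On this event, if $t$ is the last round in which $g_r$ is used, then $\|g_r-f\|_{x_{1:t}}\le4\kappa$. Summing over the candidates and the fallback rounds gives
$$\sum_t(\mu_t-f(x_t))^2\le3\lambda(4\kappa)^2+\kappa^2\le49\lambda\kappa^2.\tag{1}$$
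This bound does not depend on the quality of the candidates.

**Step 2: the law of the output.** The *ideal* law of $(y,\omega)$ is $\mathsf P_\mu$. Let $\epsilon_j$ be the supremum, over blocks of height at most $j$, of the $L_1$ distance between the actual and ideal laws. Then $\epsilon_0=0$.

Consider a trial, and the variables $(y,\omega,\omega',\omega'')$, where $\omega',\omega''$ are the seeds of the two halves. Their law is within $2\epsilon_{j-1}$ of $\mathsf P_{\tilde\mu}$. On this common space, $d\mathsf P_\mu/d\mathsf P_{\tilde\mu}=W$.

By (1), Lemma A.3 applies to both $\mu$ and $\tilde\mu$, with $s=10\kappa\sqrt\lambda$ and $\eta=4N^{-19}$. For $a=\sqrt{40\lambda}$, we have $sa+s^2/2\le\rho/8$. So the event
$$\mathcal G=\{|\log Z_\mu|\le\rho/8,\ |\log Z_{\tilde\mu}|\le\rho/8\}$$
satisfies $\mathsf R(\mathcal G^c)\le12N^{-19}$. By the second part of the lemma, $\mathsf P_\mu(\mathcal G^c)$ and $\mathsf P_{\tilde\mu}(\mathcal G^c)$ are at most $N^{-9}$.

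On $\mathcal G$ we have $|W-1|\le\rho/2$, so no clipping occurs. The trial is then accepted with probability
$$1-\rho+\rho\Big(\tfrac12+\big(\tfrac1\rho-\tfrac12\big)(W-1)\Big)=(1-\rho/2)W.$$
The subprobability law of an accepted trial is thus within $2\epsilon_{j-1}+2N^{-9}$ of $(1-\rho/2)\mathsf P_\mu$. Normalizing multiplies this distance by at most $2/(1-\rho/2)\le3$. Hence $\epsilon_j\le6\epsilon_{j-1}+6N^{-9}$, and $\epsilon_\lambda\le N^{-6}$.

Combining this with the bounds on $\mathcal G$, the outputs of both $\mathsf{Sample}$ and $\mathsf{Propose}$ satisfy
$$\mathbb P(y\in E)\le e^{\rho/8}Q(E)+N^{-5}.\tag{2}$$
For $\ell=1$, this follows directly from Lemma A.3. Applying (2) to the whole run proves the first claim.

**Step 3: the cost of a proposal.** Add $1/N$ to the cost of every arm. This raises the Gaussian cost of the whole run by at most $1$. Let $v$ denote the expected cost of a block under $Q$, so that $\ell/N\le v\le2\ell$. For any function $h(y)$ with values in an interval $[b/N,2b]$, inequality (2) gives
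$$\mathbb Eh\le(1+\rho)\,\mathbb E_Qh.\tag{3}$$

Over blocks of height at most $j$, define the following suprema of expected real cost divided by $v$:

- $S_j$, for one call to $\mathsf{Sample}$;
- $P_j$, for one call to $\mathsf{Propose}$;
- $A_j$, for running $\mathsf{Predict}$ with a fresh seed on an output of $\mathsf{Propose}$.

The cost of computing a deferred forecast is charged to the audit that requests it. We have $S_0=m$. Applying (3) to the value $v$ of the second half, viewed as a function of $y'$, gives
$$P_j\le(1+\rho)S_{j-1}.\tag{4}$$

**Step 4: the cost of a prediction.** In the definition of $A_j$, the input and the training runs are i.i.d. outputs of $\mathsf{Propose}(u,\ell)$. Candidate $g_r$ is discarded only if some $\hat f_t$ fails or $\|g_r-f\|_{x_{1:\ell}}>2\kappa$. Since $2^r\le8N^3$, Lemmas A.1 and A.2 apply and give
$$\mathbb P(g_r\text{ is discarded})\le17D2^{-r}+(\ell+2)e^{-D}\le18D2^{-r}.$$

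The event that $g_{r+1}$ is needed is independent of the randomness used to compute it. The contributions to $A_j$ are as follows.

- The expected number of training runs is at most $3\lambda\cdot36D$. By (3), each contributes at most $P_j+C/\kappa^2$, including the pulls made by $\mathsf{Fit}$.
- The estimates $\hat f_t$ contribute at most $CD/\kappa^2$.
- The fallback is reached with probability at most $18N^{-2}$. Its cost is at most $C\ell N\lambda/\kappa^2\le CN^2\lambda v/\kappa^2$.

Therefore
$$A_j\le108D\lambda P_j+CD\lambda/\kappa^2.\tag{5}$$

**Step 5: the recursion.** A call to $\mathsf{Sample}$ makes at most $1/(1-\rho)$ trials in expectation. Each trial returns unaudited with probability $1-\rho$, independently of its proposal and seed. So the subprobability law of an unaudited output is dominated by the law of a proposal with a fresh seed.

The deferred forecast of a half thus has expected cost at most $A_j$ times that half's value $v$. By (3), an audit costs at most $3A_jv$ in expectation. Using (4), (5) and $\rho=1/(400D\lambda^2)$,
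$$S_j\le\max\Big\{m,\ \frac{P_j+3\rho A_j}{1-\rho}\Big\}\le\Big(1+\frac2\lambda\Big)S_{j-1}+\frac C{\lambda\kappa^2}.$$
Since $m=\Theta(\lambda/\kappa^2)$, it follows that $S_\lambda\le Cm$. This proves the second claim. ∎

### B.3 Proofs of Corollary 3.3 and Theorem 3.4

**Corollary 3.3.** The first inequality holds because a Gaussian environment is a $2$-moment environment. For the second, take $N=\max\{T,Cd^2\}$, $D=\Theta(d\log N)$ and $n=\lceil T/m\rceil$. Algorithm 1 always makes at least $nm\ge T$ pulls, and we stop it after $T$. Apply Theorem 3.2 to a near-optimal Gaussian learner, with $\mathrm{cost}(x)=(\sup f-f(x))/2$. ∎

**Theorem 3.4.** If $\mathcal H$ has VC dimension $d$, Sauer's lemma gives $\mathrm{ent}(\mathcal F_{\mathcal H},N)\le(d+1)\log(N+1)$. Run Algorithm 1, which pulls only arms in the pool. Abort it after ten times the bound on its expected number of pulls. The expected loss is at most $(1+1/D)/10+N^{-5}+1/10\le1/3$, and the overhead is $O(\log^92n)$ for fixed $d$.

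If the VC dimension is infinite, take a shattered pool of $n$ arms. Use the parameters of B.1 with $p=2$ and $L=\sqrt n$. When $f=\varepsilon h$, the task is to output $z$ with $\langle z,h\rangle\ge\tau$ on the pool. At other signal levels, the loss is zero. By B.1, $n$ Gaussian pulls suffice, while finite variance requires an overhead of at least $cL/\log^2n$. This is not $n^{o(1)}$. ∎

### B.4 Proof of Theorem 3.5

**Lemma B.1.** *Consider a learner that flips a bounded number of coins, and a loss in $[0,1]$ depending on $f$ and its transcript. Let $e'(f)$ be its expected loss. With $m$ pulls per coin, it can be run in any $p$-moment environment with mean $f$, with expected loss at most $24(e'(f)+1/N)$.*

**Proof.** Fix the learner's randomness, so that it is a finite binary tree. Set
$$\delta=1/N,\qquad\Lambda=\log2N,\qquad\eta=\log|\mathcal F|+2\Lambda,\qquad\nu=\frac1{38\eta\Lambda}.$$
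By the choice of $m$, both moments in Lemma A.5 are at most $\nu$.

For $g\in\mathcal F$ and a node $h$, let $V^g(h)\in[\delta,2]$ be $\delta$ plus the expected loss for $g$ from $h$, when the coins follow $g$. If $h$ flips arm $x$, then for $s=\pm1$,
$$V^g(hs)=V^g(h)\big(1+\phi^g(h)(s-g(x)/4)\big),\qquad\phi^g(h)=\frac{V^g(h+)-V^g(h-)}{2V^g(h)}.\tag{6}$$
Both outcomes have probability at least $3/8$, so $|\phi^g|\le4/3$.

*The reduction.* Start with $W_0^g=1$, and let $\psi=\mathrm{clip}_{[-1,1]}$. In round $t$, write $\phi_t^g$ for the value at the current node.

1. Let $\sigma_t\in\{\pm1\}$ be the sign of $\sum_gW_{t-1}^g\phi_t^g$.
2. Pull the requested arm $m$ times, and form $X_t$ and $Z_t$ as in Lemma A.5. Put $U_t=-(Z_t+\nu\sigma_t)/4$.
3. Give the learner a sign $s_t$ with mean $X_t/4+U_t\in[-3/4,3/4]$.
4. Set $W_t^g=W_{t-1}^g\exp\big(\psi(\eta\phi_t^gU_t)-\eta^2\nu(\phi_t^g)^2/2\big)$.

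Let $b_t=\mathbb E_{t-1}U_t$. Then
$$\mathbb E_{t-1}s_t=f(x_t)/4+b_t,\qquad\sigma_tb_t\le0,\qquad|b_t|\le\nu/2,\qquad\mathbb E_{t-1}U_t^2\le\nu/4.$$
Define $B=\sum_t\phi_t^fb_t$ and $\Gamma=\sum_t(\phi_t^f)^2$.

*Bounding $B$ in terms of $\Gamma$.* We use $e^{\psi(a)}\le1+a+a^2$, which holds for all real $a$. Write $u=\eta\phi_t^gb_t\ge-1/2$ and $k=\eta^2\nu(\phi_t^g)^2/4$. Then
$$\mathbb E_{t-1}e^{\psi(\eta\phi_t^gU_t)}\le1+u+k\le(1+u)e^{2k},\qquad\mathbb E_{t-1}e^{-\psi(\eta\phi_t^gU_t)}\le e^{k-u}.$$

The first inequality and $\sigma_tb_t\le0$ show that $\sum_gW_t^g$ is a supermartingale. So the final weight of $f$ is at most $|\mathcal F|/\delta$, except with probability $\delta$. The second inequality gives $\sum_t\psi(\eta\phi_t^fU_t)\ge\eta B-\eta^2\nu\Gamma/4-\Lambda$, except with probability $\delta$. Together,
$$B\le1+\tfrac34\eta\nu\Gamma.\tag{7}$$

*Bounding $\Gamma$ in terms of $B$.* For $-1\le a\le5/3$, we have $\sqrt{1+a}\le1+a/2-a^2/14$. Also, $|s_t-f(x_t)/4|\ge3/4$. By (6),
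$$\mathbb E_{t-1}\sqrt{V_t^f/V_{t-1}^f}\le\exp\big(\phi_t^fb_t/2-(\phi_t^f)^2/25\big).$$
Since $V^f\in[\delta,2]$, Markov's inequality gives
$$\Gamma/25\le B/2+3\Lambda/2\tag{8}$$
except with probability $\delta$.

*Conclusion.* Inequalities (7) and (8) imply $B\le3$, so $\mathbb P(B>3)\le3\delta$. By (6), $V_t^f/\prod_{i\le t}(1+\phi_i^fb_i)$ is a positive martingale. Hence $\mathbb E[V_{\rm final}^f;B\le3]\le e^3V_0^f$. Averaging over the learner's randomness, the expected loss is at most $e^3(e'(f)+\delta)+3\delta$. ∎

**Proof of Theorem 3.5.** Implement each Gaussian pull by Lemma A.4. Stop after $Cn\log N$ coins, which changes the output with probability at most $1/N$. Lemma B.1 gives the first claim.

For regret, let $n=\lceil T/m\rceil$, and stop after exactly $n$ coins. Take as the loss the sum of the gaps of the flipped arms, divided by $2n$. Each Gaussian pull uses $O(1)$ coins in conditional expectation, so a near-optimal Gaussian learner gives $e'(f)\le C(R_{\rm G}(n)+1)/n$. The real regret over $T\le nm$ pulls is at most $2nm$ times the loss. Lemma B.1 gives the second claim. ∎
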